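\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathcal D_{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Monotonic Improvement in Partially Observable Environments:\\
Optimal Second-Order Bounds from Observable Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}

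\begin{document}
\maketitle

\begin{abstract}
Trust region methods improve a policy by maximizing a surrogate objective, and their guarantees rest on a bound on the error of this surrogate. For Markovian policies in partially observable environments, Azizzadenesheli, Yue and Anandkumar bound the error by the square root of a KL divergence plus a constant. Bounds linear in the divergence are known, but their coefficients involve the range of the return or the advantage at the hidden state. We prove a bound that is linear in the divergence and involves only the advantage given the current observation, which can be arbitrarily smaller. If the discounted span of this advantage at step $h$ is at most $\epsilon_h$ for all Markovian policies, the error is at most $58(\sum_h\epsilon_h^2)^{1/2}$ times the KL divergence between the trajectory laws. This coefficient is optimal up to an absolute constant. As a consequence we determine, up to a constant, the largest natural gradient step that is safe under partial observability.
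\end{abstract}

\section{Introduction}

In reinforcement learning, an agent must judge a new policy from experience gathered with an old one. Policy gradient methods do so through a surrogate objective, which is accurate while the two policies are close. A monotonic improvement guarantee bounds the error of the surrogate by a penalty, and the size of the penalty decides how far the agent can safely move.

For Markov decision processes (MDPs), such guarantees go back to \citet{kakade2002}, \citet{schulman2015} and \citet{achiam2017}. For a log-ratio surrogate, the bounds of \citet{leroux2016} and \citet{vaswani2022} give a penalty linear in the average KL divergence, with a coefficient of the order of the range of the return. Recently, \citet{li2025} and \citet{qi2026} studied the dependence on the horizon when the return is bounded. These results can be applied to a partially observable MDP (POMDP) by taking the hidden state or the whole history as the state. Their coefficients then involve the range of the return or the advantage in that larger MDP.

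\citet{aya2018} instead give a guarantee in terms of an advantage function of the observations. Let $\epsilon'$ bound that function throughout the policy class, and let $\PP^h_\pi$ be the law of the first $h$ steps under $\pi$. Their Monotonic Improvement Guarantee (Thm.~4.1 there) relates the return $\eta$ to a surrogate $L$ by
\begin{equation}\label{eq:old}
\eta(\pi')\ \ge\ L_\pi(\pi')-\epsilon'\sum_{h\ge1}\gamma^{h-1}\sqrt{\tfrac12\KL(\PP^h_{\pi'},\PP^h_\pi)}-\wb\epsilon .
\end{equation}
A companion statement uses the square root of the divergence of the whole trajectory. These penalties are of first order in the change of policy, like the gain they are compared with. Moreover, the advantage gap $\wb\epsilon$ does not shrink as $\pi'$ approaches $\pi$.

\textbf{In this work}, we show that advantages of the observations are enough for a second-order guarantee, and we find the optimal coefficient. For the class of all Markovian policies, horizon $H$, and the importance-weighted form of the surrogate (Remark~\ref{rem:surrogate}), our main theorem gives
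\begin{equation}\label{eq:new}
\eta(\pi')\ \ge\ L_\pi(\pi')-116\,\epsilon'\min\Big\{\sqrt H,\ \frac1{\sqrt{1-\gamma^2}}\Big\}\,\KL(\PP_\pi,\PP_{\pi'}).
\end{equation}

\paragraph{Extended motivation, problem setting, and contribution.}
Table~\ref{table} compares the penalties.

\begin{table}[t]
\centering
\caption{Order of the penalty for $\gamma=1$ when the KL divergence at each step is of order $\delta\le 1/H$. Here $B$ is the range of the return, $\epsilon_{\rm hid}$ bounds the advantage at the hidden state, and $\epsilon\le2\epsilon'$ bounds the span of the advantage given the current observation, over all Markovian policies.}
\label{table}
\smallskip
\footnotesize
\begin{tabular}{l|l|c}
\toprule
 & Penalty & Observable advantage suffices\\
\midrule
\citet{schulman2015} & $\epsilon_{\rm hid}H^2\delta$ & no\\
\citet{qi2026} & $B\min\{H^2\delta,H\sqrt\delta\}$ & no\\
\citet{li2025} & $BH^{3/2}\delta$ & no\\
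\citet{leroux2016,vaswani2022} & $BH\delta$ & no\\
\citet{aya2018} & $\epsilon'H^{3/2}\sqrt\delta+\wb\epsilon$ & yes\\
Thm.~\ref{thm:main} & $\epsilon H^{3/2}\delta$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\textit{Hidden and observable advantages}: Neither $B$ nor $\epsilon_{\rm hid}$ is bounded by any function of $\epsilon$ and $H$ (Example~\ref{ex:hadamard}). Our theorem therefore does not follow by applying an MDP bound, however sharp, to the hidden state or the history. Even when the steps earn unrelated rewards, $B$ is of order $H\epsilon$, and we gain a factor of order $\sqrt H$ over the best range bound. When $B$ is smaller than $\epsilon\sqrt H$, the range bound remains the better one.

\textit{Sequential and simultaneous updates}: The advantage given the current observation was used for policy improvement by \citet{jaakkola1994}. It predicts exactly the effect of changing a single time step. This fact underlies the stage-by-stage algorithms of \citet{bagnell2003} and \citet{vanzuijlen2025}. Policy gradient methods change all steps at once, and the difficulty is to control how these changes interact.

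\textit{Square-root dependence}: The closest antecedent of our coefficient is due to \citet{cen2022}. For potential games with $H$ players they obtain a penalty of order $\sqrt H$ times the symmetrized KL divergence. \citet{alatur2024} extend the square-root dependence to Markov potential games with an observed state. A static game corresponds to a POMDP with one observation per step. There a deterministic policy fixes the entire history, so the observable advantage bounds the advantage given the history. This is what fails in a general POMDP.

\medskip
\textbf{Detailed Summary of Contributions.}

$(i)$ We prove a second-order guarantee whose coefficient is the Euclidean norm of the observable advantage spans (Thm.~\ref{thm:main}). It holds on general spaces, with or without discounting, and needs no bound on importance ratios. A companion statement covers the direction of the KL divergence used in Eq.~\ref{eq:old}.

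$(ii)$ We show that the coefficient is optimal up to an absolute constant, jointly in the spans, the weights given to the time steps, and the size of the set of policies on which the spans are bounded (Thm.~\ref{thm:lower}).

$(iii)$ We determine the largest safe natural gradient step up to a constant (Corollary~\ref{cor:npg}).

$(iv)$ For arbitrary policy classes, we prove a second-order guarantee that uses the advantage of the current policy alone (Thm.~\ref{thm:current}).

\section{Preliminaries}

We consider a POMDP with standard Borel spaces of hidden states $x$, observations $y$ and actions $a\in\A$. At step $h$ the environment emits $y_h\sim O(\cdot|x_h)$, the agent chooses $a_h$, and the state moves to $x_{h+1}\sim T(\cdot|x_h,a_h)$. The mean reward $\wb R(x_h,y_h,a_h)$ is bounded, but its bound enters none of our results. This covers both reward models of \citet{aya2018}.

The discount factor is $\gamma\in(0,1]$. The horizon $H$ is finite if $\gamma=1$ and may be infinite otherwise. An episode that ends early stays in an observed terminal state, where the reward is zero and all policies agree.

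As in \citet{aya2018}, the time step is part of the observation. A Markovian policy $\mu$ is thus a sequence of kernels $\mu_h(\cdot|y_h)$. Policies with memory are covered by enlarging the observation. We write $\PP_\mu$ for the law of the trajectory, $\PP_\mu^h$ for the law of $(x_i,y_i,a_i)_{i\le h}$, and
\[
R:=\sum_h\gamma^{h-1}\wb R(x_h,y_h,a_h),\qquad \eta(\mu):=\E_\mu R .
\]

For probability measures $p,q$, let
\[
\TV(p,q):=\tfrac12\int|dp-dq|,\qquad \Hel(p,q):=\int\big(\sqrt{dp}-\sqrt{dq}\big)^2,\qquad \KL(p,q):=\int\log\frac{dp}{dq}\,dp .
\]
We use the standard inequalities $\TV^2\le\Hel\le\min\{\KL(p,q),\KL(q,p)\}$ and the chain rule
\[
\KL(\PP_\pi,\PP_{\pi'})=\sum_h\E_\pi\KL\big(\pi_h(\cdot|y_h),\pi'_h(\cdot|y_h)\big).
\]

\section{Policy Gradient}

\subsection{Observable Advantage}

Let $\wb Q_\mu(x_h,y_h,a)$ be the expected reward from step $h$ on, discounted to step $h$, when the agent plays $a$ and then follows $\mu$.

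\begin{definition}[Observable advantage and its span]
For a Markovian policy $\mu$, let
\[
Q_\mu(y_h,a):=\int\wb Q_\mu(x_h,y_h,a)\,\PP_\mu(dx_h|y_h),\qquad V_\mu(y_h):=\int Q_\mu(y_h,a)\,\mu_h(da|y_h),
\]
and $A_\mu(y_h,a):=Q_\mu(y_h,a)-V_\mu(y_h)$. Let $\spn_h(\mu)$ be the least $c$ such that, for $\PP_\mu$-almost every $y_h$ and all $a,a'$,
\[
\gamma^{h-1}\,|A_\mu(y_h,a)-A_\mu(y_h,a')|\le c .
\]
\end{definition}

The next lemma is standard. It is the only place where the reward enters the proof of the main theorem.

\begin{lemma}[Changing one step]\label{lem:one}
Let $\mu'$ be a Markovian policy that differs from $\mu$ only at step $h$. Let $\varphi(y_h,a_h)$ be integrable, with mean zero under each $\mu_h(\cdot|y_h)$. Then
\[
\eta(\mu')-\eta(\mu)=\gamma^{h-1}\E_\mu\!\int A_\mu(y_h,a)\,\mu'_h(da|y_h),\qquad
\E_\mu[R\varphi]=\gamma^{h-1}\E_\mu[A_\mu(y_h,a_h)\varphi].
\]
In particular,
\[
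|\eta(\mu')-\eta(\mu)|\le\spn_h(\mu)\,\E_\mu\TV\big(\mu_h(\cdot|y_h),\mu'_h(\cdot|y_h)\big),\qquad
|\E_\mu[R\varphi]|\le\tfrac12\spn_h(\mu)\,\E_\mu|\varphi| .
\]
\end{lemma}
The proof is in Subsection~\ref{proof:one}.

\begin{example}[Small spans with large hidden advantages]\label{ex:hadamard}
Let $H=3$, $\gamma=1$, $\A=\{\pm1\}$ and $n=2^k$. The observations are independent and uniform on $\{0,1\}^k$, and the hidden state records the history. The only reward is the final one,
\[
\sqrt n\;a_1a_2a_3\,(-1)^{y_1\cdot y_2+y_2\cdot y_3+y_3\cdot y_1}.
\]
For every Markovian $\mu$ and every step, $Q_\mu$ has the form $n^{-3/2}u^\top Sv$. Here $u,v\in[-1,1]^n$, and $S$ is the $n\times n$ Hadamard matrix, whose norm is $\sqrt n$. Hence $\spn_h(\mu)\le2$. Yet the range of the return and the span of the advantage at the last hidden state both equal $2\sqrt n$.
\end{example}

\subsection{Surrogate Function}

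For a current policy $\pi$ and a new policy $\pi'$, the surrogate is
\begin{equation}\label{eq:L}
L_\pi(\pi'):=\eta(\pi)+\sum_h\gamma^{h-1}\E_\pi\!\int A_\pi(y_h,a)\,\pi'_h(da|y_h).
\end{equation}
\citet{aya2018} work with an advantage function of three consecutive observations,
\begin{equation}\label{eq:A5}
A_\pi(y_{h+1},a_h,y_h,a_{h-1},y_{h-1}):=Q_\pi(y_{h+1},a_h,y_h)-V_\pi(y_h,a_{h-1},y_{h-1}),
\end{equation}
where each term is the conditional mean of the discounted reward from step $h$ on, given its arguments. Averaging out $y_{h+1}$, $a_{h-1}$ and $y_{h-1}$ gives $A_\pi(y_h,a_h)$. So if $\epsilon'$ bounds the absolute value of Eq.~\ref{eq:A5} on all tuples, then
\begin{equation}\label{eq:compare}
\spn_h(\pi)\le2\gamma^{h-1}\epsilon'.
\end{equation}
For the same reason, when the importance ratios exist,
\[
L_\pi(\pi')=\eta(\pi)+\E_\pi\sum_h\gamma^{h-1}\frac{\pi'_h(a_h|y_h)}{\pi_h(a_h|y_h)}A_\pi(y_{h+1},a_h,y_h,a_{h-1},y_{h-1}).
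\]

\begin{remark}[The form of the surrogate]\label{rem:surrogate}
\citet{aya2018} use this importance weighting in their proximal algorithm GPPO. In their proof of Eq.~\ref{eq:old}, however, the action is redrawn from $\pi'$ while $y_{h+1}$ is kept from the old trajectory. That is the origin of $\wb\epsilon$, and no second-order bound can hold for that form. To see this, take a two-step MDP with $\gamma=1$, $a_1,y_2\in\{0,1\}$, $\PP(y_2=1|a_1)=(1+a_1)/3$ and return $y_2$. Eq.~\ref{eq:A5} then does not depend on $a_h$, so the redrawn surrogate is constant in $\pi'$. The return $\eta(\pi')=(1+\pi_1'(1))/3$ is not. We use Eq.~\ref{eq:L} throughout.
\end{remark}

\section{Trust Region Policy Optimization}

\subsection{Construction of the Trust Region}

Fix Markovian policies $\pi,\pi'$ and a radius $\rho\in(0,1]$. Call a Markovian policy $\mu$ \emph{admissible} if, for every $h$, either $\mu_h=\pi'_h$ or $(1-\rho)\pi_h\le\mu_h\le(1+\rho)\pi_h$.

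\begin{assumption}\label{asm}
There are numbers $\epsilon_h>0$ such that $\spn_h(\mu)\le\epsilon_h$ for every admissible $\mu$ and every $h$.
\end{assumption}

The constant $\epsilon'$ in Eq.~\ref{eq:old} is uniform over the policy class. By Eq.~\ref{eq:compare}, it yields Asm.~\ref{asm} with $\epsilon_h=2\gamma^{h-1}\epsilon'$ whenever the class contains the admissible policies. Other classes are treated in Subsection~\ref{sub:current}.

To allow larger changes late in an episode, we fix weights $\kappa_1\ge\kappa_2\ge\dots>0$. Let
\[
d_h(y):=\Hel\big(\pi_h(\cdot|y),\pi'_h(\cdot|y)\big),\qquad D_h:=\Hel(\PP^h_\pi,\PP^h_{\pi'}),\qquad D_0:=0,
\]
and define the weighted divergence and the coefficient
\[
K:=\sum_h\kappa_h\,\E_\pi d_h(y_h),\qquad N:=\frac1\rho\Big(\sum_h\frac{\epsilon_h^2}{\kappa_h^2}\Big)^{1/2}.
\]
We assume $N<\infty$. The divergence $K$ is an average over trajectories of the current policy. The basic case is $\rho=1$ and $\kappa_h\equiv1$, where $N=\|\epsilon\|_2$ and $K\le\KL(\PP_\pi,\PP_{\pi'})$.

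\subsection{Monotonic Improvement}

\begin{theorem}[Second-Order Monotonic Improvement Guarantee]\label{thm:main}
Under Asm.~\ref{asm},
\begin{align*}
1)\quad&|\eta(\pi')-L_\pi(\pi')|\le58\,NK,\\
2)\quad&|\eta(\pi')-L_\pi(\pi')|\le\sum_h\epsilon_hD_{h-1}+87\,N\sum_h\kappa_h(D_h-D_{h-1}).
\end{align*}
If moreover $\pi'_h=(1+s_h)\pi_h$ with $|s_h|\le\epsilon_h/(8\kappa_hN)$ for all $h$, then
\[
3)\quad|\eta(\pi')-L_\pi(\pi')|\le8\,N\sum_h\kappa_h\,\E_\pi s_h(y_h,a_h)^2 .
\]
\end{theorem}
The proof is in Subsection~\ref{proof:main}.

In the basic case, the first two statements give
\begin{align}
\eta(\pi')&\ge L_\pi(\pi')-58\|\epsilon\|_2\,\KL(\PP_\pi,\PP_{\pi'}),\label{eq:forward}\\
\eta(\pi')&\ge L_\pi(\pi')-\sum_{h\ge2}\epsilon_h\,\KL(\PP^{h-1}_{\pi'},\PP^{h-1}_\pi)-87\|\epsilon\|_2\,\KL(\PP_{\pi'},\PP_\pi).\label{eq:reverse}
\end{align}
Eq.~\ref{eq:forward} implies Eq.~\ref{eq:new}, and Eq.~\ref{eq:reverse} is the counterpart of Eq.~\ref{eq:old} without square roots. Both right-hand sides equal $\eta(\pi)$ at $\pi'=\pi$. Hence, if the spans are bounded for all Markovian policies, maximizing either one over any class containing $\pi$ never lowers the return.

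We describe the idea of the proof. The error consists of interactions between changes made at different observations. In an MDP one charges an interaction to the later observation, because the advantage there does not depend on the past. In a POMDP, a change at a rare early observation can shift a later advantage by an amount out of proportion to its probability. We therefore charge an interaction to the place where the policy changes \emph{more}, whether it comes earlier or later. The smaller changes are written as a signed mixture of admissible policies, and Lem.~\ref{lem:one} applies to each of them.

\begin{remark}[Large steps]
Replacing the steps of $\pi$ by those of $\pi'$ from last to first, Lem.~\ref{lem:one} also gives $|\eta(\pi')-L_\pi(\pi')|\le2\sum_h\epsilon_h\E_\pi\TV(\pi_h,\pi_h')$. By the Pinsker and Cauchy--Schwarz inequalities this is at most $\|\epsilon\|_2\sqrt{2\KL(\PP_\pi,\PP_{\pi'})}$, which is the better bound when the divergence is large.
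\end{remark}

\subsection{Optimality of the Guarantee}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $H<\infty$, and let $\gamma$, $\rho$, $(\epsilon_h)$ and $(\kappa_h)$ be given.

1) Suppose that no term of $\sum_h\epsilon_h^2/\kappa_h^2$ exceeds half of the sum. Then there are a finite POMDP and policies satisfying Asm.~\ref{asm}, with $K>0$ arbitrarily small, such that
\[
\eta(\pi')\le L_\pi(\pi')-\tfrac1{10}NK .
\]
The same holds with $\frac1{20}$ if $d_h$ is replaced by the KL divergence in either direction.

2) Suppose that $H\ge2$ and $(\epsilon_h)$ is nonincreasing. Then there are a finite MDP and pairs of policies satisfying Asm.~\ref{asm} along which $\KL(\PP_{\pi'},\PP_\pi)\to0$ and
\[
L_\pi(\pi')-\eta(\pi')=(1-o(1))\Big(\sum_{h\ge2}\epsilon_h\Big)\KL(\PP_{\pi'},\PP_\pi)>0 .
\]
\end{theorem}
The proof is in Subsection~\ref{proof:lower}.

For equal spans, the optimal coefficient is thus of order $\sqrt H$ for $\KL(\PP_\pi,\PP_{\pi'})$ and of order $H$ for $\KL(\PP_{\pi'},\PP_\pi)$. Letting $H\to\infty$ shows that the factor $1$ in front of the first sum in Eq.~\ref{eq:reverse} cannot be lowered.

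The two theorems also determine how strongly the trust region can be discounted. Let $\rho=1$ and $\epsilon_h=\gamma^{h-1}\epsilon$ with $\gamma<1$. The weights $\kappa_h=\gamma^{(h-1)/2}$ give $N\le\epsilon/\sqrt{1-\gamma}$ for every horizon. The usual occupancy weights $\kappa_h=\gamma^{h-1}$ force a coefficient of order $\epsilon\sqrt H$, which is unbounded as $H$ grows.

\subsection{Natural Gradient Steps}

Along a direction $(s_h\pi_h)_h$, the derivative of $\eta$ is $\sum_h\gamma^{h-1}\E_\pi[A_\pi s_h]$ and the Fisher form of the trajectory law is $\sum_h\E_\pi s_h^2$. The natural gradient \citep{kakade2001} is therefore $s_h=\gamma^{h-1}A_\pi$. The corresponding update and the squared norm of the gradient are
\[
\pi^\alpha_h(da|y):=\big(1+\alpha\gamma^{h-1}A_\pi(y,a)\big)\pi_h(da|y),\qquad
\mathcal G(\pi):=\sum_h\gamma^{2(h-1)}\E_\pi A_\pi(y_h,a_h)^2 .
\]
In an MDP, this update does not lower the return for any $\alpha>0$ for which it is a policy, by the performance difference lemma of \citet{kakade2002}. Partial observability imposes a limit on $\alpha$.

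\begin{corollary}[Largest Safe Step]\label{cor:npg}
Suppose that $\spn_h(\mu)\le\epsilon_h$ for all Markovian $\mu$ and all $h$. If $0<\alpha\le1/(16\|\epsilon\|_2)$, then
\[
\eta(\pi^\alpha)\ge\eta(\pi)+\tfrac\alpha2\,\mathcal G(\pi).
\]
With the largest such step, one of the first $k$ iterates satisfies $\mathcal G\le32\|\epsilon\|_1\|\epsilon\|_2/k$. Conversely, let $H<\infty$, $\max_h\epsilon_h^2\le\|\epsilon\|_2^2/2$ and $\alpha>36/\|\epsilon\|_2$. Then there are a POMDP obeying these span bounds and a policy $\pi$ such that $\pi^\alpha$ is a policy and $\eta(\pi^\alpha)<\eta(\pi)$.
\end{corollary}
The proof is in Subsection~\ref{proof:npg}.

\subsection{Arbitrary Policy Classes}\label{sub:current}

We now drop Asm.~\ref{asm} and use the current policy alone. Here the dependence of Eq.~\ref{eq:A5} on the next observation becomes useful. Let
\[
\sigma_\pi^2:=\sum_h\gamma^{2(h-1)}\,\E_\pi\big(Q_\pi(y_{h+1},a_h,y_h)-V_\pi(y_h)\big)^2 .
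\]
Since $V_\pi(y_h)$ is an average of $V_\pi(y_h,a_{h-1},y_{h-1})$, a bound $\epsilon'$ on Eq.~\ref{eq:A5} over all tuples gives $\sigma_\pi\le\epsilon'(\sum_h\gamma^{2(h-1)})^{1/2}$. In an MDP, $\sigma_\pi^2$ equals the mean variance of $R$ given the initial state, by the law of total variance \citep[see][]{azar2013}. One inequality survives without the Markov property.

\begin{theorem}[Guarantee from the Current Policy]\label{thm:current}
Suppose that $\wb R$ depends only on $(y,a)$.

1) For every Markovian $\pi$, $\ \E_\pi(R-V_\pi(y_1))^2\le\sigma_\pi^2$.

2) Let $\pi'_h=(1+s_h)\pi_h$ with $\int s_h^2\,d\pi_h(\cdot|y)\le\delta_h$ for all $y$, and let $\Delta:=\sum_h\delta_h<\infty$. Then
\[
|\eta(\pi')-L_\pi(\pi')|\le\sigma_\pi\sqrt{e^\Delta-1-\Delta},
\]
which is at most $\sigma_\pi\Delta$ when $\Delta\le1$.

3) For $\gamma=1$ and every $H\ge4$, there are such a POMDP and a class $\{\pi_\theta:|\theta|\le1/H\}$ with $\epsilon'\le5$ for which, as $\theta\to0$,
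\[
L_{\pi_0}(\pi_\theta)-\eta(\pi_\theta)=(H-3+o(1))\,\KL(\PP_{\pi_0},\PP_{\pi_\theta}).
\]
\end{theorem}
The proof is in Subsection~\ref{proof:current}.

A coefficient of order $\epsilon'\sqrt H$ is thus available for every policy class if the divergence is bounded at every observation. By the third statement, it is not available for the average divergence without a condition such as Asm.~\ref{asm}.

\section{Conclusion}

We showed that the advantage given the current observation controls the surrogate error to second order, however large the advantages at the hidden states are. The optimal coefficient is the Euclidean norm of the spans, and its reciprocal is the largest safe natural gradient step, both up to absolute constants. We have not optimized these constants. Our results concern exact advantages and give improvement and stationarity; they do not address estimation error or global optimality.

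\appendix
\section{Appendix}

\subsection{Proof of Lem.~\ref{lem:one}}\label{proof:one}

The law of the trajectory up to $y_h$ does not depend on $\mu_h$, and $\wb Q_\mu(x_h,y_h,a)$ depends only on the kernels after step $h$. Given $y_h$, the action $a_h$ is independent of $x_h$ and of all earlier variables. Hence
\[
\eta(\mu')-\eta(\mu)=\gamma^{h-1}\E_\mu\!\int Q_\mu(y_h,a)\,(\mu_h'-\mu_h)(da|y_h).
\]
For the same reason, $\varphi$ is orthogonal to the rewards before step $h$, and $\E_\mu[R\varphi]=\gamma^{h-1}\E_\mu[Q_\mu(y_h,a_h)\varphi]$. Both expressions are unchanged if a function of $y_h$ is subtracted from $Q_\mu$. Subtracting $V_\mu$ gives the identities. Subtracting the midpoint of the range of $Q_\mu(y_h,\cdot)$ gives the inequalities. \qed

\subsection{Proof of Thm.~\ref{thm:main}}\label{proof:main}

We use two classical devices from harmonic analysis: Riesz products, and integration over a truncation level as in the Marcinkiewicz interpolation theorem \citep[see][]{zygmund}. Every estimate that we need is proved below.

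It suffices to treat policies that differ only at steps $h\le n$, for a finite $n$. Indeed, the policy that follows $\pi'$ up to step $n$ and $\pi$ afterwards satisfies the hypotheses, and its three right-hand sides are at most those of $\pi'$. Its return and surrogate converge to those of $\pi'$, since rewards are bounded and $\gamma<1$ when $H=\infty$.

From now on, sums and products run over steps up to $n$. Unmarked expectations and norms refer to $\PP_\pi$. Put
\[
w_h:=\frac{\epsilon_h}{\kappa_hN},\qquad\text{so that}\qquad\epsilon_h=N\kappa_hw_h,\qquad\sum_hw_h^2\le\rho^2\le1 .
\]

\paragraph{Step 1: clipping the update.}
Take a jointly measurable Lebesgue decomposition $\pi'_h=(1+s_h)\pi_h+\pi_h^\perp$. For $0\le\lambda\le\frac18$, define the following functions of $(y_h,a_h)$:
\[
\ell_h:=\min\Big\{\frac{|s_h|}{w_h},\frac18\Big\},\qquad
c_h^\lambda:=w_h\sgn(s_h)\min\{\ell_h,\lambda\},\qquad
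f_h^\lambda:=c_h^\lambda-\int c_h^\lambda\,d\pi_h(\cdot|y_h).
\]
Then $|f_h^\lambda|\le2\lambda w_h\le\rho/4$, so $\wt\pi_h:=(1+f_h^{1/8})\pi_h$ defines an admissible policy. Let
\[
m_h(y):=w_h^2\int\ell_h^2\,d\pi_h(\cdot|y),\qquad t_h(y):=\TV\big(\pi'_h(\cdot|y),\wt\pi_h(\cdot|y)\big).
\]
We claim that, for every $y$,
\begin{equation}\label{eq:mt}
m_h\le\min\Big\{4.25\,d_h,\ \frac{w_h^2}{64}\Big\},\qquad
t_h\le\min\Big\{\frac{9d_h}{w_h},\ 2\sqrt{d_h},\ 1\Big\}.
\end{equation}

Put $u:=w_h/8\le\frac18$ and $z:=|\sqrt{1+s_h}-1|$, so that $d_h=\int z^2d\pi_h+\pi_h^\perp(\A)$. Considering the cases $s_h\le u$ and $s_h>u$ separately gives $\min\{|s_h|,u\}\le(1+\sqrt{1+u})z$. Since $(1+\sqrt{9/8})^2<4.25$, the bounds on $m_h$ follow.

The signed measure $\nu:=(s_h-c_h^{1/8})\pi_h+\pi_h^\perp$ satisfies $\pi_h'-\wt\pi_h=\nu-\nu(\A)\pi_h$. Therefore
\[
t_h\le|\nu|(\A)=\int(|s_h|-u)_+\,d\pi_h+\pi_h^\perp(\A).
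\]
This is at most $2\TV(\pi_h,\pi_h')\le2\sqrt{d_h}$. It is also at most $(1+1/u)d_h\le9d_h/w_h$, because $|s_h|\le2z+z^2\le u+(1+1/u)z^2$. This proves Eq.~\ref{eq:mt}.

\paragraph{Step 2: a signed mixture of admissible policies.}
Fix $\lambda\in(0,\frac18]$ and write $f_i=f_i^\lambda$. Put
\[
b_i:=\frac{2\lambda w_i}{\rho},\qquad M_j=M_j^\lambda:=\prod_{i\le j}(1+f_i).
\]
Then $|f_i|\le\rho b_i$, $\ \sum_ib_i^2\le4\lambda^2\le\frac1{16}$, and $(M_j)$ is a positive martingale. We claim that every bounded $\varphi(y_h,a_h)$ with mean zero under each $\pi_h(\cdot|y_h)$ satisfies
\begin{equation}\label{eq:key}
\Big|\E\Big[R\varphi\Big(\prod_{i\ne h}(1+f_i)-1\Big)\Big]\Big|\le\frac{\epsilon_h}2\,\E\Big[|\varphi|\big(2.1\lambda+1.3\,|M_{h-1}-1|\big)\Big].
\end{equation}

Let $(\xi_i)_{i\neq h}$ be independent uniform signs. Let $\mu^\xi$ be the policy with kernels $(1+\xi_if_i/b_i)\pi_i$ at the steps $i\le n$ other than $h$, and $\pi_i$ elsewhere. It is admissible, so Lem.~\ref{lem:one} gives
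\begin{equation}\label{eq:xi}
\Big|\E\Big[R\varphi\prod_{i\ne h}\Big(1+\frac{\xi_if_i}{b_i}\Big)\Big]\Big|=|\E_{\mu^\xi}[R\varphi]|\le\frac{\epsilon_h}2\,\E\Big[|\varphi|\prod_{i<h}\Big(1+\frac{\xi_if_i}{b_i}\Big)\Big].
\end{equation}
Let $Z:=\prod_{i\ne h}(1+b_i\xi_i)$. Since $\E_\xi[(1+b_i\xi_i)(1+\xi_if_i/b_i)]=1+f_i$, we have
\[
\prod_{i\ne h}(1+f_i)-1=\E_\xi\Big[(Z-1)\prod_{i\ne h}\Big(1+\frac{\xi_if_i}{b_i}\Big)\Big].
\]
The weight $Z-1$ does not depend on the trajectory. By Eq.~\ref{eq:xi}, the left side of Eq.~\ref{eq:key} is therefore at most $\frac{\epsilon_h}2\E[|\varphi|\Psi]$, where
\[
\Psi:=\E_\xi\Big[|Z-1|\prod_{i<h}\Big(1+\frac{\xi_if_i}{b_i}\Big)\Big].
\]

Fix the trajectory, and put $g_i:=f_i$ for $i<h$ and $g_i:=0$ for $i>h$. Then $\Psi$ is the mean of $|Z-1|$ when the signs are independent with means $g_i/b_i$. Under this law, $1+b_i\xi_i$ has mean $1+g_i$ and second moment
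\[
1+2g_i+b_i^2=\frac{(1+g_i)^2-(g_i+b_i^2)^2}{1-b_i^2}\le\frac{(1+g_i)^2}{1-b_i^2}.
\]
Since $\prod_i(1-b_i^2)\ge1-4\lambda^2$, the variable $Z$ has mean $M_{h-1}$ and variance at most
\[
M_{h-1}^2\,\frac{4\lambda^2}{1-4\lambda^2}\le(2.1\lambda M_{h-1})^2 .
\]
Hence $\Psi\le|M_{h-1}-1|+2.1\lambda M_{h-1}\le2.1\lambda+1.3|M_{h-1}-1|$, which proves Eq.~\ref{eq:key}.

\paragraph{Step 3: moments of the likelihood ratio.}
Let $X,Y$ be bounded with $\E[Y|X]=0$. Using $4XY^3\le2X^2Y^2+2Y^4$,
\[
\E(X+Y)^4\le\E X^4+8\E X^2Y^2+3\E Y^4\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2 .
\]
The increments of $(M_j)$ are $M_{i-1}f_i$. By induction for $q=4$, and by orthogonality for $q=2$,
\[
\|M_j-1\|_q\le C_q\Big(\sum_{i\le j}\|M_{i-1}f_i\|_q^2\Big)^{1/2},\qquad C_2=1,\quad C_4=2 .
\]
The norms $\|M_i-1\|_q$ are nondecreasing in $i$. So for $i\le j$ we have $\|M_{i-1}f_i\|_q\le\|f_i\|_q+b_i\|M_j-1\|_q$. The triangle inequality in $\ell^2$ and $\sum_ib_i^2\le\frac1{16}$ now give
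\begin{equation}\label{eq:moments}
\|M_j-1\|_q\le\frac{C_q}{1-C_q/4}\Big(\sum_{i\le j}\|f_i\|_q^2\Big)^{1/2}.
\end{equation}

For $q=2$ we have $\|f_i\|_2^2\le\E m_i$, so
\begin{equation}\label{eq:second}
\|M_j-1\|_2\le\frac43\Big(\sum_{i\le j}\E m_i\Big)^{1/2}.
\end{equation}
For $q=4$ we have $\|f_i\|_4\le2w_i\|\min\{\ell_i,\lambda\}\|_4$. Eq.~\ref{eq:moments}, the Cauchy--Schwarz inequality and $\sum_iw_i^2\le1$ yield
\[
\E(M_j^\lambda-1)^4\le8^4\sum_{i\le j}w_i^2\,\E\min\{\ell_i,\lambda\}^4 .
\]
Since $\int_0^\infty\min\{\ell,\lambda\}^4\lambda^{-3}d\lambda=\ell^2$, we conclude that
\begin{equation}\label{eq:fourth}
\int_0^{1/8}\frac{\E(M_j^\lambda-1)^4}{\lambda^3}\,d\lambda\le8^4\sum_{i\le j}\E m_i .
\end{equation}

\paragraph{Step 4: integrating over the clipping level.}
We have $f_h^\lambda=\int_0^\lambda\varphi_h^{v}\,dv$, where $\varphi_h^\lambda$ is $w_h\sgn(s_h)\mathbf 1\{\ell_h>\lambda\}$ minus its mean under $\pi_h(\cdot|y_h)$. By Lem.~\ref{lem:one}, $L_\pi(\wt\pi)=\eta(\pi)+\sum_h\E[Rf_h^{1/8}]$. Differentiating in $\lambda$ on each trajectory and applying Fubini's theorem,
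\begin{align*}
\eta(\wt\pi)-L_\pi(\wt\pi)&=\E\Big[R\Big(\prod_h(1+f_h^{1/8})-1-\sum_hf_h^{1/8}\Big)\Big]\\
&=\sum_h\int_0^{1/8}\E\Big[R\varphi_h^\lambda\Big(\prod_{i\ne h}(1+f_i^\lambda)-1\Big)\Big]d\lambda .
\end{align*}
Condition on the trajectory up to $y_h$. Then $M_{h-1}^\lambda$ is fixed, and the mean of $|\varphi_h^\lambda|$ is at most $2w_h$ times the probability that $\ell_h>\lambda$. So Eq.~\ref{eq:key} gives
\[
|\eta(\wt\pi)-L_\pi(\wt\pi)|\le\sum_h\epsilon_hw_hI_h,\qquad
I_h:=\int_0^{1/8}\E\Big[\mathbf 1\{\ell_h>\lambda\}\big(2.1\lambda+1.3|M_{h-1}^\lambda-1|\big)\Big]d\lambda .
\]
By Young's inequality, $x\le6\lambda+x^4/(4\cdot8^3\lambda^3)$ for $x\ge0$. Also $\int_0^{1/8}\lambda\mathbf 1\{\ell_h>\lambda\}d\lambda=\ell_h^2/2$. With Eq.~\ref{eq:fourth}, we obtain
\[
I_h\le1.05\,\E\ell_h^2+1.3\Big(3\,\E\ell_h^2+2\sum_{i<h}\E m_i\Big)\le5\,\E\ell_h^2+3\sum_{i<h}\E m_i .
\]
Now $\epsilon_hw_h=N\kappa_hw_h^2$ and $w_h^2\E\ell_h^2=\E m_h$. Since $\kappa_h\le\kappa_i$ for $i<h$,
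\begin{equation}\label{eq:low}
|\eta(\wt\pi)-L_\pi(\wt\pi)|\le5N\sum_h\kappa_h\E m_h+3N\sum_hw_h^2\sum_{i<h}\kappa_i\E m_i\le8N\sum_h\kappa_h\E m_h .
\end{equation}
Under the hypothesis of statement 3, we have $\wt\pi=\pi'$ and $\E m_h=\E s_h^2$. This proves statement 3.

\paragraph{Step 5: removing the clipping backwards in time.}
By Eq.~\ref{eq:L},
\begin{equation}\label{eq:Lhigh}
|L_\pi(\pi')-L_\pi(\wt\pi)|\le\sum_h\epsilon_h\E t_h .
\end{equation}
Pass from $\wt\pi$ to $\pi'$ by replacing the kernels in the order $n,n-1,\dots,1$. Every intermediate policy is admissible. When step $h$ is replaced, the earlier steps still follow $\wt\pi$. Writing $M=M^{1/8}$, Lem.~\ref{lem:one} gives
\[
|\eta(\pi')-\eta(\wt\pi)|\le\sum_h\epsilon_h\E[M_{h-1}t_h]\le\sum_h\epsilon_h\E t_h+\sum_h\epsilon_h\|M_{h-1}-1\|_2\|t_h\|_2 .
\]
By Eq.~\ref{eq:mt}, $\sum_h\epsilon_h\E t_h\le9NK$, and the right side of Eq.~\ref{eq:low} is at most $34NK$. Moreover $\kappa_h\sum_{i<h}\E m_i\le4.25K$. By Eqs.~\ref{eq:mt} and~\ref{eq:second} and the Cauchy--Schwarz inequality,
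\[
\sum_h\epsilon_h\|M_{h-1}-1\|_2\|t_h\|_2\le\frac83N\sqrt{4.25K}\,\sum_hw_h\sqrt{\kappa_h\E d_h}\le6NK .
\]
The total error is at most $(34+9+9+6)NK=58NK$. This proves statement 1.

\paragraph{Step 6: removing the clipping forwards in time.}
Now replace the kernels in the order $1,\dots,n$. When step $h$ is replaced, the earlier steps follow $\pi'$, so $|\eta(\pi')-\eta(\wt\pi)|\le\sum_h\epsilon_h\E_{\pi'}t_h$. With Eqs.~\ref{eq:low} and~\ref{eq:Lhigh},
\[
|\eta(\pi')-L_\pi(\pi')|\le\sum_h(\E_\pi+\E_{\pi'})\,\psi_h(y_h),\qquad\psi_h:=8N\kappa_hm_h+\epsilon_ht_h .
\]
By Eq.~\ref{eq:mt}, both $\psi_h\le43N\kappa_hd_h$ and $\psi_h\le\epsilon_h+N\kappa_hw_h^2/8$ hold.

Let $p$ and $p'$ be the laws of the trajectory up to $y_h$ under $\pi$ and $\pi'$. The kernels of the environment are common to both policies, so $\Hel(p,p')=D_{h-1}$. Since $\int\sqrt{d\pi_hd\pi_h'}=1-d_h/2$, we also have $\int d_h\sqrt{dp\,dp'}=D_h-D_{h-1}$. The identity $dp+dp'=2\sqrt{dp\,dp'}+(\sqrt{dp}-\sqrt{dp'})^2$ therefore gives
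\[
(\E_\pi+\E_{\pi'})\psi_h\le86N\kappa_h(D_h-D_{h-1})+\epsilon_hD_{h-1}+\tfrac18Nw_h^2\,\kappa_hD_{h-1}.
\]
Finally, $\kappa_hD_{h-1}\le\sum_i\kappa_i(D_i-D_{i-1})$ and $\sum_hw_h^2\le1$. Summing over $h$ proves statement 2. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}\label{proof:lower}

In these examples we specify rewards after discounting.

\paragraph{A multi-affine function.}
Let $c\in(0,\infty)^H$ satisfy $\max_hc_h^2\le\|c\|_2^2/2$. Let $X:=\sum_hc_h\xi_h$ with independent uniform signs $\xi_h$, and define the polynomial
\[
F(v):=\tfrac12\,\E\Big[|X|\prod_h(1+v_h\xi_h)\Big],\qquad v\in\mathbb R^H .
\]
It is even, and affine in each coordinate. For $v\in[-1,1]^H$, it is the mean of $|X|/2$ when the signs have means $v_h$. Hence $|\partial_hF|\le c_h/2$ on this cube. We claim that, as $t\to0$,
\begin{equation}\label{eq:F}
F(tc)-F(0)=\frac{t^2}4\,\E\big[|X|(X^2-\|c\|_2^2)\big]+O(t^4)\ge\frac{t^2\|c\|_2^3}{36}+O(t^4).
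\end{equation}
The equality follows by expanding the product. For the inequality, scale so that $\|c\|_2=1$. Then $\E X^4=3-2\sum_hc_h^4\in[2,3]$, and $\E X^6\le15$ by comparison with Gaussian moments. So $U:=(X^2-1)^2$ satisfies $1\le\E U\le2$ and $\E[UX^2]\le12$. Using the Cauchy--Schwarz inequality and $1+|X|\le(3+X^2)/2$,
\[
\E\big[|X|(X^2-1)\big]=\E\big[(|X|-1)(X^2-1)\big]=\E\frac U{1+|X|}\ge\frac{(\E U)^2}{\E[U(1+|X|)]}\ge\frac19 .
\]

\paragraph{Statement 1.}
Put $p_h:=\kappa_H/\kappa_h\in(0,1]$ and $c_h:=p_h\epsilon_h$, so that $\|c\|_2=\kappa_H\rho N$. The actions are $\pm1$. Independently at each step, the observation is ``active'' with probability $p_h$ and ``idle'' otherwise. The hidden state records the history. The only reward is paid at step $H$. It equals $-\rho F(a/\rho)/\prod_hp_h$, where $a=(a_1,\dots,a_H)$, if every observation was active, and zero otherwise.\footnote{To make the reward a function of the observation, display it in one extra step at which the action has no effect. This changes neither $\eta$ nor the spans.}

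Let $v_h$ be the mean action of a Markovian policy $\mu$ at the active observation of step $h$. Since $F$ is multi-affine, $\eta(\mu)=-\rho F(v/\rho)$. At an idle observation, $Q_\mu=0$. At an active one, the discounted values of the two actions differ by $2|(\partial_hF)(v/\rho)|/p_h$. This is at most $c_h/p_h=\epsilon_h$ whenever $v\in[-\rho,\rho]^H$.

Let $\pi$ be uniform. Let $\pi'$ have $v=tc$ for a small $t>0$, and be uniform at idle observations. Every admissible policy has $v\in[-\rho,\rho]^H$, so Asm.~\ref{asm} holds. As $F$ is even, $A_\pi=0$ and $L_\pi(\pi')=\eta(\pi)$. By Eq.~\ref{eq:F},
\[
L_\pi(\pi')-\eta(\pi')\ge\frac{t^2\|c\|_2^3}{36\rho}+O(t^4).
\]
At an active observation $d_h=v_h^2/4+O(v_h^4)$, so $K=\kappa_Ht^2\|c\|_2^2/4+O(t^4)$. As $t\to0$, the ratio of the error to $K$ has a limit of at least $\|c\|_2/(9\rho\kappa_H)=N/9$. Either KL divergence equals $v_h^2/2+O(v_h^4)$, which gives $N/18$ instead.

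We note that the same example shows the order $\epsilon'\sqrt H$ in Eq.~\ref{eq:new} to be necessary. Take $\gamma=\rho=1$, $\kappa_h\equiv1$ and $\epsilon_h\equiv\epsilon$. The observations then carry no information, and both terms of Eq.~\ref{eq:A5} are means of $R$ given at most one action. Each is within $\epsilon$ of $\eta(\mu)$, so $\epsilon'\le2\epsilon$ for all Markovian $\mu$.

\paragraph{Statement 2.}
At step $1$, action $0$ ends the episode and action $1$ enters a corridor. At step $h\ge2$ of the corridor, action $0$ continues without reward, while action $1$ pays $\epsilon_h$ and ends the episode. Since $(\epsilon_h)$ is nonincreasing, $\spn_h(\mu)\le\epsilon_h$ for every $\mu$.

Let $\pi$ enter with probability $p$ and play $0$ in the corridor. Let $\pi'$ never enter, and play $1$ in the corridor. Then $\eta(\pi')=\eta(\pi)=0$ and $L_\pi(\pi')=p\sum_{h\ge2}\epsilon_h$, while $\KL(\PP^h_{\pi'},\PP^h_\pi)=-\log(1-p)$ for every $h\ge1$. Let $p\to0$. \qed

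\subsection{Proof of Corollary~\ref{cor:npg}}\label{proof:npg}

Take $\rho=1$ and $\kappa_h\equiv1$. Set $A_\pi=0$ on a null set of observations so that the span bounds hold everywhere. Then $s_h:=\alpha\gamma^{h-1}A_\pi$ satisfies $|s_h|\le\alpha\epsilon_h\le\epsilon_h/(8\|\epsilon\|_2)$, and $L_\pi(\pi^\alpha)=\eta(\pi)+\alpha\mathcal G(\pi)$. Statement 3 of Thm.~\ref{thm:main} bounds the error by $8\|\epsilon\|_2\alpha^2\mathcal G(\pi)\le\alpha\mathcal G(\pi)/2$, which proves the first claim.

Changing one step at a time in Lem.~\ref{lem:one} shows that the returns of any two Markovian policies differ by at most $\|\epsilon\|_1$. Summing the improvements over $k$ iterations gives the second claim.

For the converse, use a single observation per step, actions $\pm1$, and the function $F$ of Subsection~\ref{proof:lower} with $c=\epsilon$. For a small $t>0$, let the final reward be
\[
\frac t2\sum_h\epsilon_ha_h-(1-t)F(a).
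\]
For every policy, the span at step $h$ is at most $t\epsilon_h+(1-t)\epsilon_h=\epsilon_h$. The uniform policy $\pi$ has $\gamma^{h-1}A_\pi(y_h,a_h)=t\epsilon_ha_h/2$. So for small $t$, $\pi^\alpha$ is a policy with mean actions $\alpha t\epsilon_h/2$. By Eq.~\ref{eq:F},
\[
\eta(\pi^\alpha)-\eta(\pi)\le\frac{\alpha t^2\|\epsilon\|_2^2}4\Big(1-\frac{(1-t)\alpha\|\epsilon\|_2}{36}\Big)+O(t^4),
\]
which is negative for small $t$. \qed

\subsection{Proof of Thm.~\ref{thm:current}}\label{proof:current}

\paragraph{Statement 1.}
All expectations are under $\pi$. Let
\[
G_h:=\sum_{j\ge h}\gamma^{j-1}\wb R(y_j,a_j),\qquad z_h:=(y_h,a_h,y_{h+1}),\qquad e_h:=\E\big(G_h-\E[G_h|y_h]\big)^2 .
\]
Since $z_h$ contains $y_h$,
\[
e_h=\E\big(\E[G_h|z_h]-\E[G_h|y_h]\big)^2+\E\big(G_h-\E[G_h|z_h]\big)^2 .
\]
The first term is the $h$-th term of $\sigma_\pi^2$. The difference $G_h-G_{h+1}$ is a function of $z_h$, so the second term equals $\E(G_{h+1}-\E[G_{h+1}|z_h])^2$. This is at most $e_{h+1}$, since $z_h$ contains $y_{h+1}$. We have $e_{H+1}=0$ if $H$ is finite, and $e_h\to0$ otherwise. Summing over $h$ gives $e_1\le\sigma_\pi^2$.

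\paragraph{Statement 2.}
As in Subsection~\ref{proof:main}, we may assume that $s_h=0$ for $h>n$. Let $W_h:=\prod_{i\le h}(1+s_i)$ and
\[
Y:=W_n-1-\sum_hs_h=\sum_h(W_{h-1}-1)s_h .
\]
By Lem.~\ref{lem:one}, $\eta(\pi')-L_\pi(\pi')=\E[RY]$; this is the usual expression for the error \citep[see][]{qi2026}. The summands of $Y$ are martingale differences. Hence $\E[Y|y_1]=0$ and
\[
\E Y^2\le\sum_h\delta_h\Big(\prod_{i<h}(1+\delta_i)-1\Big)=\prod_h(1+\delta_h)-1-\Delta\le e^\Delta-1-\Delta .
\]
Write $\E[RY]=\E[(R-V_\pi(y_1))Y]$, and apply the Cauchy--Schwarz inequality and statement 1.

\paragraph{Statement 3.}
The actions are $\pm1$. A flag is raised at the start with probability $p:=1/(4H)$. The observations $y_1$ and $y_2$ show the flag, and $y_3$ is blank. For $4\le h\le H$, the observation $y_h$ equals $a_1a_2$ if the flag is raised, and is an independent uniform sign otherwise. The reward at these steps is $-y_h$, and there is no other reward. The policy $\pi_\theta$ has mean action $\theta$ when it sees a raised flag and is uniform elsewhere. Then
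\[
\eta(\pi_\theta)=-p(H-3)\theta^2,\qquad L_{\pi_0}(\pi_\theta)=0,\qquad\KL(\PP_{\pi_0},\PP_{\pi_\theta})=-p\log(1-\theta^2),
\]
which gives the stated ratio.

It remains to bound Eq.~\ref{eq:A5}. Each of its two terms conditions on at most two consecutive observations and one action. If these include $y_1$ or $y_2$, then at most one of $a_1,a_2$ is known, and the term is at most $H|\theta|\le1$ in absolute value. Otherwise, the flag has conditional probability at most $4p=1/H$, so the rewards not shown by these observations contribute at most $1$. The rewards that are shown contribute at most $2$ to $Q$ and at most $1$ to $V$. Hence $|Q|\le3$, $|V|\le2$ and $\epsilon'\le5$. \qed

\end{document}
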